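# Limits of kernel clustering for large concentrated data: the example of invisible GAN classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number $n$ of samples is proportional to their dimension $p$, kernel spectral clustering can detect classes whose means are a bounded distance apart. This paper determines how far apart two concentrated classes *of arbitrary shape* must be for a distance kernel matrix to reveal them. We consider two balanced classes with Gaussian concentration at unit scale, and measure their separation by the Wasserstein distance after adding standard Gaussian noise. For large $p$ and $p\le n\le p^2$, the critical separation is of order $p/\sqrt n$ for algorithms that know both laws and have unlimited time. In the proportional regime this is $\sqrt p$, the order of the norm of the data.

The lower bound is attained by a one-layer Lipschitz generator, and rests on a universality theorem in total variation. Suppose that the data entries are independent and symmetric, have their first six moments Gaussian, and have log-densities whose second derivative is within $c\min(1,\sqrt{p/n})$ of the Gaussian one. Then the Gram matrix can be coupled to *equal* a Wishart matrix with probability tending to one.

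***Index Terms***— Kernel methods, spectral clustering, random matrix theory, concentration of measure, GANs, lower bounds.

## 1. INTRODUCTION

Kernel methods access data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ through a matrix $\mathbf K$, typically with entries $f(\|\mathbf x_i-\mathbf x_j\|^2/p)$ or $f(\mathbf x_i^\intercal\mathbf x_j/p)$. In the regime $p/n\to c_0\in(0,\infty)$, such matrices were linearized in [2], and their informative eigenvectors were described for Gaussian mixtures in [3]. Seddik, Tamaazousti and Couillet [1] extended this description to mixtures of *concentrated* vectors, which include the outputs of the Lipschitz generators used in generative adversarial networks (GANs); see also [4]. In their spiked equivalent of $\mathbf K$, the class indicators are weighted by the means and covariances of the classes.

Two generated classes can, however, be far apart and share these statistics. One may hope to recover them by expanding $\mathbf K$ further, by changing the kernel or its scaling as in [5, 6], or by abandoning spectral methods. How much can such improvements achieve?

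Existing negative results leave this open. Those of [7, 8, 9] concern particular spectral or regression procedures. Those of [10, 11] cover all rotation-invariant supervised learners, with sample lower bounds of order $p$ and $p^2$, but do not treat concentrated classes at distance $\sqrt p$. One way to rule out every procedure is to compare Gram matrices in total variation. For independent non-Gaussian entries, the closest such comparison we know is due to Bubeck and Ganguly [12], for log-concave laws. It needs $p\gg n^3$ up to logarithms and discards the diagonal. In the proportional regime, a phase in which noisy Gram matrices are insensitive to the law of the entries is predicted by statistical physics in [13].

We show that *no improvement can guarantee clustering below a separation of order $\sqrt p$* when $p/n\to c_0$. We construct two generated classes, satisfying the assumptions of [1], which the average cosine of the coordinates distinguishes with exponentially small error. Their Gram matrix is nevertheless asymptotically indistinguishable from that of white noise. We also prove a converse for all pairs of classes with Gaussian concentration at unit scale. For noise-smoothed Wasserstein separation, the two bounds match up to a constant factor throughout $p\le n\le p^2$.

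The lower bound uses the second moment method for a randomly rotated signal, as in [14], and a moment-matching perturbation of the Gaussian, a device familiar from computational lower bounds [15]. Its main step is a dimension-free curvature estimate on the rotation group. The converse uses the PAC-Bayesian idea of adding Gaussian noise to the weights of a predictor [16].

*Notation*: We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The standard normal density is $\varphi$, and $\gamma=\mathcal N(\mathbf 0,\mathbf I_p)$. The total variation distance between the laws of two random objects is $d_{\rm TV}$, and $W_1(\mu,\mu')=\sup\int\mathcal F\,d(\mu-\mu')$ over 1-Lipschitz functions $\mathcal F$. The submatrix of $\mathbf U$ with rows in $T$ and columns in $S$ is $\mathbf U_{T,S}$. We set $\mathbf P=\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\intercal$. The letters $c,C$ denote positive absolute constants that may change from line to line.

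## 2. MODEL SETTING AND ASSUMPTIONS

Let $n$ be even and let the label vector $\mathbf y\in\{\pm1\}^n$ be uniform among those with zero sum. Given $\mathbf y$, the columns of $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ are independent, and $\mathbf x_i$ has law $\mu_+$ or $\mu_-$ according to the sign of $y_i$.

**Assumption 1** (Concentration)**.** *For $\mathbf x\sim\mu_\pm$, every 1-Lipschitz $\mathcal F:\mathbb R^p\to\mathbb R$ and every $t>0$,*
$$\mathbb P\{|\mathcal F(\mathbf x)-\mathbb E\mathcal F(\mathbf x)|\ge t\}\le2e^{-t^2/8}.$$

This is the one-vector case of the hypothesis of [1], with exponent $q=2$ and fixed constants. By Gaussian concentration, it holds for $\mathbf x=\mathcal G(\boldsymbol\omega)$ when $\boldsymbol\omega$ is standard Gaussian and $\mathcal G$ is 2-Lipschitz. Such vectors also satisfy the full hypothesis of [1].

**Assumption 2** (Kernel function)**.** *The kernel matrix is $\mathbf K=\{f(\|\mathbf x_i-\mathbf x_j\|^2/p)\}_{i,j=1}^n$, with $f$ continuous and injective, for instance $f(t)=e^{-t}$.*

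A *kernel method* is any possibly randomized map $\mathbf K\mapsto\hat{\mathbf y}\in\{\pm1\}^n$. It may depend on $f$, $\mu_+$ and $\mu_-$. Its error, up to exchanging the two labels, is
$$\operatorname{err}(\hat{\mathbf y})=\frac12\Big(1-\frac{|\hat{\mathbf y}^\intercal\mathbf y|}{n}\Big).$$
Assumption 2 is needed only for the converse. Our lower bounds hold for all functions of the Gram matrix $\mathbf X^\intercal\mathbf X$, hence for all distance and inner-product kernels at once.

We measure the separation of the classes by
$$\Delta(\mu_+,\mu_-)\equiv W_1(\mu_+*\gamma,\ \mu_-*\gamma).$$
For two translates of one law, this is the distance between the means. In general,
$$\Delta(\mu_+,\mu_-)\le W_1(\mu_+,\mu_-)\le\Delta(\mu_+,\mu_-)+2\sqrt p.\tag{1}$$
The *critical separation* $\Delta^*(n,p)$ is the supremum of $\Delta(\mu_+,\mu_-)$ over the pairs satisfying Assumption 1 on which every kernel method has expected error greater than $1/4$.

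The hard pairs will have independent coordinates of the following type.

**Assumption 3** (Near-Gaussian entries, with parameter $0<\theta\le1/4$)**.** *The entries are independent. Each has a density $e^{g}\varphi$, where $g$ is even, of class $C^2$ and satisfies $|g''|\le\theta$. Its moments of orders $2,4,6$ are $1,3,15$. The function $g$ may vary from entry to entry.*

## 3. MAIN RESULTS

A Gram matrix does not change when the data are rotated, so we study how much a law overlaps with its rotated copies. Let $\rho$ be the density, with respect to $\gamma$, of a vector satisfying Assumption 3. Define
$$\phi(\mathbf U)\equiv\log\int\rho(\mathbf x)\rho(\mathbf U\mathbf x)\,\gamma(d\mathbf x),\qquad\mathbf U\in SO(p).\tag{2}$$
The value $\phi(\mathbf I_p)$ can be of order $\theta^2p$. The curvature of $\phi$ is nevertheless bounded independently of $p$.

**Lemma 1** (Curvature of the overlap)**.** *For every $\mathbf U\in SO(p)$, every skew-symmetric $\mathbf A$ and every $t\in\mathbb R$,*
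$$\Big|\frac{d^2}{dt^2}\phi(\mathbf Ue^{t\mathbf A})\Big|\le16\,\theta^2\|\mathbf A\|_F^2 .$$

Moreover, $\phi$ almost vanishes on most of the group. Put
$$r_s\equiv\sqrt{\frac sp\log\frac{ep}s},\qquad\eta\equiv\frac{\log^2(ep)}p .$$
Let $\mathcal E_b$ be the set of $\mathbf U\in SO(p)$ such that $\|\mathbf U_{T,S}\|\le b\,r_s$ whenever $1\le s\le p$ and $|S|,|T|\le s$.

**Lemma 2** (Typical rotations)**.** *The Haar measure of $\mathcal E_{10}$ is at least $1-p^{-4}$. If $\theta\le c$, then $|\phi|\le C\theta^2\eta^2$ on $\mathcal E_{20}$.*

The two lemmas say that $\phi$ grows at most like $\theta^2$ times the squared distance to $\mathcal E_{10}$. Haar measure penalizes this squared distance at a rate of order $p$. The penalty therefore outweighs the contribution of $n$ samples as long as $n\theta^2\le cp$, which gives our main technical result.

**Theorem 1** (Universality in total variation)**.** *There are absolute constants $c,C>0$ such that the following holds for all $n,p\ge1$. Let $\mathbf X\in\mathbb R^{p\times n}$ satisfy Assumption 3 with $\theta\le c\min(1,\sqrt{p/n})$, and let $\mathbf W\in\mathbb R^{p\times n}$ have independent standard Gaussian entries. Then*
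$$d_{\rm TV}(\mathbf X^\intercal\mathbf X,\ \mathbf W^\intercal\mathbf W)\le C\,\frac{\log^2(ep)}{\sqrt p}.$$

When $p/n\to c_0$, the entries may thus have a fixed non-Gaussian law. The conclusion covers all statistics of all distance and inner-product kernel matrices, including individual eigenvalues and eigenvector entries.

**Remark 1** (Six moments are needed)**.** Let $p/n\to c_0$, and let the entries have one fixed law satisfying Assumption 3 except for its moment conditions. Set $S_i=(\|\mathbf x_i\|^2-p)/\sqrt{2p}$. If the second or fourth moment is not Gaussian, $S_1$ does not converge in law to $\mathcal N(0,1)$. If only the sixth moment $m_6$ differs, then $\mathbb ES_i^3$ differs from its Gaussian value by $(m_6-15)/\sqrt{8p}$. By Lyapunov's theorem, $n^{-1/2}\sum_iS_i^3$ then has normal limits with different means under the two models. In no case does the total variation distance vanish.

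For the converse, we search for the rotation that the kernel matrix has lost. The next lemma bounds the overfitting caused by this search, with no logarithmic factor.

**Lemma 3** (Uniform concentration over rotations)**.** *Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. with mean $\mathbf m$ and a law satisfying Assumption 1. Let $\mathcal F=\mathcal F_0*\gamma$, where $\mathcal F_0$ is 1-Lipschitz. Then*
$$\mathbb E\sup_{\mathbf U\in O(p)}\sum_{i=1}^n\big(\mathcal F(\mathbf U\mathbf x_i)-\mathbb E\mathcal F(\mathbf U\mathbf x_i)\big)^2\le C\,(p^2+n+\|\mathbf m\|^2).$$

**Theorem 2** (Clustering of separated classes)**.** *Let Assumptions 1 and 2 hold, and let $\Delta=\Delta(\mu_+,\mu_-)>0$. There is a kernel method, depending on the two laws, such that*
$$\mathbb E\operatorname{err}(\hat{\mathbf y})\le C\Big(\frac{p^2+n}{n\Delta^2}+\frac1n\Big).$$

No independence between coordinates is assumed here. The method optimizes over $O(p)$, and we make no claim about its running time.

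## 4. APPLICATION TO GAN-GENERATED DATA

**The generator:** Fix a smooth, even, nonnegative function $b\not\equiv0$ supported in $[-1,1]$, and let $w=b^{(8)}/\varphi$. Scale $b$ so that $|w|,|w'|,|w''|\le1$. For $0\le a\le1/8$, let $\nu_a$ be the law with density
$$(1+aw)\varphi=\varphi+a\,b^{(8)}.$$
Integration by parts shows that $\nu_a$ is a probability measure with Gaussian moments up to order seven. The function $g=\log(1+aw)$ is even, and
$$|g''|\le\frac a{1-a}+\frac{a^2}{(1-a)^2}\le2a .$$
Independent entries with law $\nu_a$ therefore satisfy Assumption 3 whenever $2a\le\theta$.

Let $\sigma_a$ be the increasing map sending $\mathcal N(0,1)$ to $\nu_a$. By Caffarelli's theorem [17], the monotone map from $\mathcal N(0,1)$ to a density $e^{-V}$ with $V''\ge\kappa>0$ is $\kappa^{-1/2}$-Lipschitz. Here $\kappa=1-2a$, so the one-layer generator
$$\mathcal G_a(\boldsymbol\omega)=(\sigma_a(\omega_1),\dots,\sigma_a(\omega_p))$$
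is $(1+2a)$-Lipschitz. We generate the two classes by $\mathcal G_0$ and $\mathcal G_a$:
$$\mu_-=\gamma,\qquad\mu_+=\nu_a^{\otimes p}.\tag{3}$$
Both are centered with identity covariance. When $p/n\to c_0$, they satisfy all the assumptions that [1] makes on the data.

**Separation of the classes:** The function $\mathcal F_0(\mathbf x)=p^{-1/2}\sum_j\cos x_j$ is 1-Lipschitz. Put
$$\beta\equiv\int b^{(8)}(t)\cos t\,dt=\int b(t)\cos t\,dt>0 .$$
The means of $\mathcal F_0$ under $\nu_a^{\otimes p}$ and $\nu_{a'}^{\otimes p}$ differ by $(a-a')\beta\sqrt p$. Since $\mathcal F_0*\gamma=e^{-1/2}\mathcal F_0$,
$$\Delta(\nu_a^{\otimes p},\nu_{a'}^{\otimes p})\ge e^{-1/2}\beta\,|a-a'|\sqrt p .\tag{4}$$
By Hoeffding's inequality, thresholding $\mathcal F_0$ halfway between its means under (3) misclassifies a sample with probability at most $e^{-a^2\beta^2p/8}$.

**Theorem 3** (Critical separation)**.** *There are absolute constants $c,C>0$ with the following properties.*

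*i. For the classes (3) with $a=c\min(1,\sqrt{p/n})$, every possibly randomized function $\hat{\mathbf y}$ of $\mathbf X^\intercal\mathbf X$ satisfies*
$$\mathbb E\operatorname{err}(\hat{\mathbf y})\ge\frac12-\frac1{2\sqrt{n-1}}-C\,\frac{\log^2(ep)}{\sqrt p}.$$

*ii. Under Assumption 2, for even $n\le p^2$ with $\min(n,p)\ge C$,*
$$\frac1C\min\Big(\sqrt p,\frac p{\sqrt n}\Big)\le\Delta^*(n,p)\le C\,\frac p{\sqrt n}.$$

When $p/n\to c_0$, the cosine test labels all $n$ samples correctly with probability tending to one, while every kernel method performs at chance level. In this regime $\Delta^*\asymp\sqrt p$, with constants depending on $c_0$. By (1), the same order holds for the unsmoothed distance $W_1$.

Supervision does not help. Theorem 1 applies to every fixed label vector. With independent uniform labels, one label therefore cannot be predicted with error below $1/2-o(1)$ from the Gram matrix and all the other labels.

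The construction can also be hidden inside a mixture that has informative eigenvalues.

**Corollary 1** (Twins of Gaussian mixtures)**.** *Consider Gaussian classes $\mathcal N(\mathbf m_\ell,\mathbf C_\ell)$, $1\le\ell\le k$. Suppose that a subspace $E$ of dimension $p'$ is orthogonal to all the $\mathbf m_\ell$, and that each $\mathbf C_\ell$ acts as the identity on $E$. Then there are $k$ classes with the same means and covariances, produced by generators with Lipschitz constants at most $\max(2,\|\mathbf C_\ell\|^{1/2})$, such that:*

*i. their pairwise separations are at least $\frac ck\min(\sqrt{p'},p'/\sqrt n)$;*

*ii. for every assignment of the $n$ labels, their Gram matrix is within $C\log^2(ep')/\sqrt{p'}$ of the Gaussian one in total variation.*

For fixed $k$ and $p'\asymp p\asymp n$, both sides of the spectral phase transition of such a Gaussian mixture are thus reproduced by classes at distance of order $\sqrt p$.

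**Remark 2** (The range of Theorem 1 is optimal)**.** Let $M$ be a large absolute constant, let $64Mp\le n\le p^2$, and take $a^2=Mp/n$ in (3). By (4) and Theorem 2, some kernel method has expected error at most $1/8$. Inequality (8) below then forces a total variation distance of at least $1/4$ for some label vector. In this range of $n$, the condition $\theta\le c\sqrt{p/n}$ cannot be relaxed by more than a constant factor.

## 5. CONCLUSION

For two balanced classes concentrated at unit scale, and $p\le n\le p^2$, the smoothed Wasserstein separation needed to guarantee kernel clustering is of order $p/\sqrt n$. In the regime of [1], no refinement of the spiked model, no other distance or inner-product kernel, and no other algorithm on these matrices can bring this guarantee below order $\sqrt p$.

This is a worst-case statement, attained by a constructed rather than a trained generator. It also shows what a representation computed before the kernel can contribute. In our example, applying a cosine to each coordinate moves the class means to distance $a\beta\sqrt p$, although the original Gram matrix carries asymptotically no usable information on the labels.

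## 6. PROOFS

### 6.1. Proof of Lemma 1

It suffices to treat $t=0$, since $\mathbf U$ is arbitrary. Let $H=\log\rho$ and $\tilde H(\mathbf x)=H(\mathbf U\mathbf x)$. Both functions are even, with Hessians of norm at most $\theta$. By rotation invariance of $\gamma$,
$$\phi(\mathbf Ue^{(s+t)\mathbf A})=\log\int\exp\big(H(e^{-s\mathbf A}\mathbf x)+\tilde H(e^{t\mathbf A}\mathbf x)\big)\,\gamma(d\mathbf x).$$
We differentiate once in $s$ and once in $t$. This is legitimate because $\theta\le1/4$, so the integrands, including the Gaussian density, are bounded by a polynomial times $e^{-\|\mathbf x\|^2/4}$. The exponent has no mixed derivative, hence
$$\frac{d^2}{dt^2}\phi(\mathbf Ue^{t\mathbf A})\Big|_{t=0}=-\operatorname{Cov}_\pi(u,\tilde u),\tag{5}$$
where
$$u=\langle\nabla H,\mathbf A\mathbf x\rangle,\qquad\tilde u=\langle\nabla\tilde H,\mathbf A\mathbf x\rangle,\qquad\pi\propto e^{H+\tilde H}\gamma .$$

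The probability measure $\pi$ is symmetric, and its potential has Hessian at least $\frac12\mathbf I_p$. The Brascamp–Lieb inequality [18] thus gives $\operatorname{Var}_\pi v\le2\,\mathbb E_\pi\|\nabla v\|^2$ for $C^1$ functions $v$. The maps $\mathbf A\mathbf x$ and $\mathbf A^\intercal\nabla H$ are odd, hence centered under $\pi$. Applying the inequality to their coordinates yields
$$\mathbb E_\pi\|\mathbf A\mathbf x\|^2\le2\|\mathbf A\|_F^2,\qquad\mathbb E_\pi\|\mathbf A^\intercal\nabla H\|^2\le2\theta^2\|\mathbf A\|_F^2 .$$
Since $\nabla u=(\nabla^2H)\mathbf A\mathbf x+\mathbf A^\intercal\nabla H$, we get $\mathbb E_\pi\|\nabla u\|^2\le8\theta^2\|\mathbf A\|_F^2$, and so $\operatorname{Var}_\pi u\le16\theta^2\|\mathbf A\|_F^2$. The same holds for $\tilde u$. The Cauchy–Schwarz inequality in (5) concludes. ∎

### 6.2. Proof of Lemma 2

*Measure of $\mathcal E_{10}$.* The case $p=1$ is trivial. For $p\ge2$, Haar-distributed $\mathbf U$ and unit vectors $\mathbf u,\mathbf v$, the spherical cap bound gives $\mathbb P\{|\mathbf u^\intercal\mathbf U\mathbf v|>t\}\le2e^{-pt^2/2}$.

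For a given $s$, it suffices to consider $|S|=|T|=s$, and there are at most $(ep/s)^{2s}$ such pairs. The norm $\|\mathbf U_{T,S}\|$ is at most twice the maximum of $|\mathbf u^\intercal\mathbf U\mathbf v|$ over $1/4$-nets of the unit spheres of $\mathbb R^T$ and $\mathbb R^S$, each of size at most $9^s$. The condition at level $s$ therefore fails with probability at most
$$2\cdot81^s(ep/s)^{2s-25s/2}\le(ep/s)^{-5s}\le p^{-5}.$$
Here we used $ep/s\ge e$ and the fact that $(ep/s)^s$ increases on $[1,p]$. Summing over $s$ proves the first claim.

*Expansion of the density.* Write $\rho(\mathbf x)=\prod_j(1+h_j(x_j))$ with $h_j=e^{g_j}-1$. Evenness gives $|g_j(t)-g_j(0)|\le\theta t^2/2$, and normalization then gives $|g_j(0)|\le\theta$. As $|h_j|\le|g_j|e^{|g_j|}$ and $\theta\le1/4$, we obtain $\|h_j\|_{L^2(\varphi)}\le C_1\theta$ for an absolute constant $C_1$.

By Assumption 3, $h_j$ is orthogonal in $L^2(\varphi)$ to the polynomials of degree at most seven. Hence $h_S=\prod_{j\in S}h_j(x_j)$ is orthogonal to the polynomials of degree less than $8|S|$. It has norm at most $(C_1\theta)^{|S|}$, and $\rho=\sum_Sh_S$.

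We use a standard consequence of Mehler's formula (compare [19]). Let $\boldsymbol\xi,\boldsymbol\zeta$ be jointly Gaussian standard vectors whose cross-covariance has norm $r$. If $u$ or $v$ is orthogonal to the polynomials of degree less than $m$, then
$$|\mathbb E\,u(\boldsymbol\xi)v(\boldsymbol\zeta)|\le r^m\|u\|_2\|v\|_2 .\tag{6}$$
Indeed, choose orthonormal coordinates that diagonalize the cross-covariance. Normalized Hermite products with different multi-indices are then uncorrelated, and those with the same multi-index of degree $d$ have correlation at most $r^d$. Since $r\le1$, Cauchy–Schwarz gives (6).

*Summation.* Let $\mathbf U\in\mathcal E_{20}$ and expand
$$e^{\phi(\mathbf U)}=\sum_{S,T}\int h_S(\mathbf x)h_T(\mathbf U\mathbf x)\,\gamma(d\mathbf x).$$
The term $S=T=\emptyset$ equals one, and terms with exactly one empty set vanish. Group the others by $s=\max(|S|,|T|)$. Each group has at most $(ep/s)^{2s}$ terms, all with $|S|+|T|\ge s+1$. The relevant cross-covariance is $\mathbf U_{T,S}$. For $C_1\theta\le1$, inequality (6) gives
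$$|e^{\phi(\mathbf U)}-1|\le\sum_{s=1}^p(C_1\theta)^{s+1}\alpha_s^s,$$
where
$$\alpha_s=\Big(\frac{ep}s\Big)^2(20r_s)^8=e^2\,20^8\Big(\frac sp\Big)^2\log^4\frac{ep}s .$$
We have $\alpha_s\le s^2\alpha_1$, and $\alpha_s\le C_2$ for an absolute constant $C_2$. For $C_1C_2\theta\le1/2$, the sum is therefore at most
$$(C_1\theta)^2\alpha_1\sum_{s\ge1}s^2(C_1C_2\theta)^{s-1}\le C\theta^2\eta^2 .$$
This is below $1/2$ when $\theta\le c$, and taking logarithms finishes the proof. ∎

### 6.3. Proof of Theorem 1

We may assume $p\ge3$. Let $\rho_i$ be the density of $\mathbf x_i$ with respect to $\gamma$, and let $\phi_i$ be the associated function (2). Let $\mathbf O$ be Haar-distributed on $SO(p)$ and independent of $\mathbf X$. The matrix $\mathbf O\mathbf X$ has the same Gram matrix as $\mathbf X$. Its density with respect to the law of $\mathbf W$ is
$$\Lambda(\mathbf w_1,\dots,\mathbf w_n)=\mathbb E_{\mathbf O}\prod_i\rho_i(\mathbf O^\intercal\mathbf w_i).$$
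Cauchy–Schwarz, Fubini's theorem and rotation invariance give, with $\mathbf U$ Haar-distributed,
$$4\,d_{\rm TV}(\mathbf X^\intercal\mathbf X,\mathbf W^\intercal\mathbf W)^2\le\mathbb E\Lambda(\mathbf W)^2-1=\mathbb E_{\mathbf U}\exp\Big(\sum_i\phi_i(\mathbf U)\Big)-1.\tag{7}$$

Equip $SO(p)$ with the Riemannian metric induced by $\|\cdot\|_F$, and let $D$ be the geodesic distance from $\mathbf U$ to the closed set $\mathcal E_{10}$. Then $\mathbf U=\mathbf U_0e^{D\mathbf A}$, with $\mathbf U_0\in\mathcal E_{10}$ and $\mathbf A$ skew-symmetric of unit Frobenius norm.

For $0\le t\le\eta$ and every $s$, we have $\|e^{t\mathbf A}-\mathbf I_p\|\le\eta\le10r_1\le10r_s$. Thus $\mathbf U_0e^{t\mathbf A}\in\mathcal E_{20}$. By Lemma 2, the function $t\mapsto\phi_i(\mathbf U_0e^{t\mathbf A})$ is bounded in absolute value by $C\theta^2\eta^2$ on $[0,\eta]$. By the mean value theorem, its derivative has absolute value at most $C\theta^2\eta$ at some point of this interval. Taylor's formula at that point and Lemma 1 now give
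$$\phi_i(\mathbf U)\le C_3\theta^2(\eta^2+D^2)\qquad\text{for all }\mathbf U\in SO(p),$$
with $C_3$ absolute.

The Gromov–Milman concentration theorem [20] states that the distance $D$ to a subset of $SO(p)$ of measure at least $1/2$ satisfies $\mathbb P\{D>t\}\le2e^{-c_1pt^2}$, with $c_1>0$ absolute. Integrating this tail gives $\mathbb Ee^{c_1pD^2/2}\le3$. Choose $c$ so small that $2C_3n\theta^2\le c_1p/2$. Since $\mathbb P\{D>0\}\le p^{-4}$, Cauchy–Schwarz gives
$$\mathbb E_{\mathbf U}\exp\Big(\sum_i\phi_i(\mathbf U)\Big)\le e^{c_1p\eta^2/4}\big(1+\sqrt3\,p^{-2}\big)\le1+C\,\frac{\log^4(ep)}p .$$
Together with (7), this proves the theorem. ∎

### 6.4. Proof of Lemma 3

Integrating Assumption 1 shows that every 1-Lipschitz $u$ satisfies
$$\operatorname{Var}u(\mathbf x)\le16,\qquad\mathbb E\exp\big((u(\mathbf x)-\mathbb Eu(\mathbf x))^2/24\big)\le2 .$$

*Truncation.* Let $R=8\sqrt p$, so that $\mathbb E\|\mathbf x-\mathbf m\|\le R/2$. Let $\mathbf z=\mathbf z(\mathbf x)$ be the projection of $\mathbf x-\mathbf m$ onto the centered ball of radius $R/2$. Then
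$$\mathbb E\|\mathbf x-\mathbf m-\mathbf z\|^2\le\operatorname{Var}\|\mathbf x-\mathbf m\|\le16 .$$
As $\mathcal F$ is 1-Lipschitz, we may replace each $\mathbf x_i$ by $\mathbf m+\mathbf z_i$, at the cost of a factor two and an additive term $Cn$.

*Moving the noise into the weights.* Define
$$\mathbf v(\mathbf x)=\Big(\frac{\mathbf z}R,\ \sqrt{\frac34-\frac{\|\mathbf z\|^2}{R^2}},\ \frac12\Big)\in\mathbb R^{p+2},\qquad\mathbf B_{\mathbf U}=[\,R\mathbf U,\ \mathbf 0,\ 2\mathbf U\mathbf m\,].$$
The map $\mathbf v$ is $(2/R)$-Lipschitz, $\|\mathbf v\|=1$, and $\mathbf B_{\mathbf U}\mathbf v=\mathbf U(\mathbf m+\mathbf z)$. Let $\mathbf Z$ be an independent $p\times(p+2)$ standard Gaussian matrix. Since $\mathbf Z\mathbf v\sim\gamma$,
$$\mathcal F(\mathbf U(\mathbf m+\mathbf z))=\mathbb E_{\mathbf Z}\,\mathcal F_0\big((\mathbf B_{\mathbf U}+\mathbf Z)\mathbf v(\mathbf x)\big).$$

For a fixed matrix $\mathbf B$, let $\mathbf B'$ consist of its first $p+1$ columns, and set
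$$\lambda(\mathbf B)=1+\frac{2\|\mathbf B'\|}R,\qquad\xi_i(\mathbf B)=\mathcal F_0(\mathbf B\mathbf v(\mathbf x_i))-\mathbb E\mathcal F_0(\mathbf B\mathbf v(\mathbf x_i)),$$
$$Q(\mathbf B)=\sum_i\frac{\xi_i(\mathbf B)^2}{24\,\lambda(\mathbf B)^2}.$$
The last coordinate of $\mathbf v$ is constant, so $\xi_i(\mathbf B)$ is a $\lambda(\mathbf B)$-Lipschitz function of $\mathbf x_i$. Independence gives $\mathbb E_{\mathbf X}e^{Q(\mathbf B)}\le2^n$.

Moreover, $\lambda(\mathbf B_{\mathbf U}+\mathbf Z)\le3+2\|\mathbf Z\|/R$ and $\mathbb E\|\mathbf Z\|^2\le Cp$. By Cauchy–Schwarz, the sum to be controlled satisfies
$$\sum_i\big(\mathbb E_{\mathbf Z}\,\xi_i(\mathbf B_{\mathbf U}+\mathbf Z)\big)^2\le C\,\mathbb E_{\mathbf Z}Q(\mathbf B_{\mathbf U}+\mathbf Z).$$

*Change of measure.* The relative entropy of $\mathbf B_{\mathbf U}+\mathbf Z$ with respect to $\mathbf Z$ is $\frac12\|\mathbf B_{\mathbf U}\|_F^2=32p^2+2\|\mathbf m\|^2$. The Donsker–Varadhan inequality gives, for every $\mathbf U$,
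$$\mathbb E_{\mathbf Z}Q(\mathbf B_{\mathbf U}+\mathbf Z)\le32p^2+2\|\mathbf m\|^2+\log\mathbb E_{\mathbf Z}e^{Q(\mathbf Z)}.$$
The right side does not depend on $\mathbf U$. By Jensen's inequality, its last term has expectation at most $n\log2$. ∎

### 6.5. Proof of Theorem 2

Condition on $\mathbf y$. A common translation of the two laws does not change $\mathbf K$, so we may assume that their means are $\pm\mathbf m$. Linear test functions show that $\|\mathbf m\|\le\Delta/2$. The sample mean $\bar{\mathbf x}$ is centered, and $\mathbb E\|\bar{\mathbf x}\|^2\le16p/n$.

Choose a 1-Lipschitz $\mathcal F_0$ attaining the supremum that defines $\Delta$, and let $\mathcal F=\mathcal F_0*\gamma$. Put
$$\delta(\mathbf U)=\int\mathcal F(\mathbf U\mathbf x)\,d(\mu_+-\mu_-)(\mathbf x),\qquad\text{so that }\delta(\mathbf I_p)=\Delta .$$

By Assumption 2, $\mathbf K$ determines the points $\mathbf x_i-\bar{\mathbf x}$ up to a common orthogonal map. It therefore determines the compact set of vectors
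$$\mathbf t_{\mathbf U}=\mathbf P\,\big\{\mathcal F(\mathbf U(\mathbf x_i-\bar{\mathbf x}))\big\}_{i=1}^n,\qquad\mathbf U\in O(p).$$
The method selects a vector $\mathbf t_{\hat{\mathbf U}}$ of largest norm in this set and returns the signs of its entries.

For all $\mathbf U$, we have $\|\mathbf t_{\mathbf U}-\frac12\delta(\mathbf U)\mathbf y\|\le N$, where
$$N=\sqrt n\,\|\bar{\mathbf x}\|+\sup_{\mathbf U}\Big(\sum_i\big(\mathcal F(\mathbf U\mathbf x_i)-\mathbb E\mathcal F(\mathbf U\mathbf x_i)\big)^2\Big)^{1/2}.$$
Lemma 3, applied to each class, gives $\mathbb EN^2\le C(p^2+n+\Delta^2)$.

Suppose that $N\le\Delta\sqrt n/8$. From $\|\mathbf t_{\hat{\mathbf U}}\|\ge\|\mathbf t_{\mathbf I_p}\|$ we get
$$|\delta(\hat{\mathbf U})|\ge\Delta-4N/\sqrt n\ge\Delta/2 .$$
Every index at which the output differs from $\operatorname{sign}(\delta(\hat{\mathbf U}))\,y_i$ then contributes at least $\Delta^2/16$ to $\|\mathbf t_{\hat{\mathbf U}}-\frac12\delta(\hat{\mathbf U})\mathbf y\|^2$. Hence $\operatorname{err}(\hat{\mathbf y})\le16N^2/(n\Delta^2)$.

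If instead $N>\Delta\sqrt n/8$, then $64N^2/(n\Delta^2)>1$. In both cases $\operatorname{err}(\hat{\mathbf y})\le64N^2/(n\Delta^2)$, and we take expectations. ∎

### 6.6. Proofs of Theorem 3 and Corollary 1

The covariance matrix of $\mathbf y$ is $\frac n{n-1}\mathbf P$. Any $\hat{\mathbf y}$ independent of $\mathbf y$ therefore satisfies $\mathbb E|\hat{\mathbf y}^\intercal\mathbf y|\le n/\sqrt{n-1}$. This applies to an estimator run on $\mathbf W^\intercal\mathbf W$. Running it on $\mathbf X^\intercal\mathbf X$ instead gives
$$\mathbb E\operatorname{err}(\hat{\mathbf y})\ge\frac12-\frac1{2\sqrt{n-1}}-\max_{\mathbf y}\,d_{\rm TV}(\mathbf X^\intercal\mathbf X\mid\mathbf y,\ \mathbf W^\intercal\mathbf W).\tag{8}$$
Given $\mathbf y$, the data (3) satisfy Assumption 3 with $\theta=2a$. Theorem 1 then proves part *i*.

The classes (3) satisfy Assumption 1, so part *i* and (4) give the lower bound in part *ii*. For the upper bound, let $n\le p^2$ and $\Delta\ge Mp/\sqrt n$. Theorem 2 gives an expected error of at most $C(2/M^2+1/n)$, which is below $1/4$ for large $M$ and $n$. This proves Theorem 3.

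For Corollary 1, fix an orthonormal basis of $E$ and let $a=c\min(1,\sqrt{p'/n})$. In each Gaussian class, the component in $E$ is standard Gaussian and independent of the component in $E^\perp$. In class $\ell$, replace the former by a vector with law $\nu_{a\ell/k}^{\otimes p'}$. Means and covariances are unchanged, and the generator has the stated Lipschitz constant. The test function used for (4), applied in $E$, gives the separations. Finally, the Gram matrix is the sum of independent contributions from $E$ and $E^\perp$. Only the first has changed, and Theorem 1 applies to it. ∎
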